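# Stochastic Conditional Gradient Methods: A Short Proof of the Convex and Submodular Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokhtari, Hassani and Karbasi analyzed conditional gradient methods that draw one sample per iteration and keep a running average of the stochastic gradients. They obtained the rate $\mathcal O(1/t^{1/3})$ for smooth convex minimization, and expected value $(1-1/e)\mathrm{OPT}-\mathcal O(1/T^{1/3})$ for monotone DR-submodular maximization over a convex body. We give a short, self-contained proof of both guarantees, for the same algorithms, stepsizes and assumptions, and with smaller constants. The proof follows one quantity: the largest error of the gradient estimate along the step that it generates. This quantity accounts for noise, delay and curvature together, and a direct induction bounds it. The descent lemma, Young's inequality, auxiliary lemmas on sequences and the unrolling of the average all become unnecessary. The weakly submodular and non-monotone guarantees follow from the same estimate.

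## 1. Introduction

Many learning problems ask for an optimum of an expectation

$$F(\mathbf x)=\mathbb E_{\mathbf z\sim P}\big[\tilde F(\mathbf x,\mathbf z)\big]$$

over a compact convex set $\mathcal C\subset\mathbb R^n$ on which linear optimization is cheap and projection is expensive. Conditional gradient methods suit such sets, but they can fail when the linear program is given a single noisy gradient. Mokhtari, Hassani and Karbasi (2018b), cited below as MHK, showed that it suffices to give it the running average

$$\mathbf d_0=\mathbf 0,\qquad \mathbf d_t=(1-\rho_t)\mathbf d_{t-1}+\rho_t\nabla\tilde F(\mathbf x_t,\mathbf z_t),\tag{1}$$

where $\mathbf z_1,\mathbf z_2,\dots$ are independent samples from $P$. Their main result has two parts: the convergence rate of Stochastic Frank-Wolfe (SFW), and the $(1-1/e)$ guarantee of Stochastic Continuous Greedy (SCG). These are Theorems 3 and 6 in the April 2018 version, whose numbering we use.

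The usual analysis compares $\mathbf d_{t-1}$ with the gradient at the point $\mathbf x_{t-1}$ where a step begins. It therefore pays for the motion of the gradient twice, once in the recursion for the error and once in a quadratic bound on $F$. We instead compare $\mathbf d_{t-1}$ with the gradient along the whole step:

$$\varepsilon_t:=\max_{\mathbf y\in[\mathbf x_{t-1},\mathbf x_t]}\|\nabla F(\mathbf y)-\mathbf d_{t-1}\|.\tag{2}$$

This choice shortens each stage of the argument.

(i) *The error bound is a direct induction.* The next sample is taken at an endpoint of the segment in (2). The update (1) is thus a sum of two orthogonal errors, and no cross term has to be estimated. Averaging multiplies the inductive bound by $1-\rho_t/2$, and the next move gives back at most half of that gain.

(ii) *The change in the objective needs only first-order inequalities.* Since (2) already includes the curvature of $F$ along the step, convexity or the mean value theorem is enough. No second-order term appears.

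(iii) *The resulting bounds imply the original ones.* The error is at most $6DM/(5(t+9)^{1/3})$ for SFW and $3DM/T^{1/3}$ for SCG, where $D$ measures the size of $\mathcal C$ and $M$ is defined in (4).

Section 2 compares this argument with earlier ones. Section 3 states the error bound (Lemma 1) and the convex guarantee (Theorem 2). Section 4 states the submodular guarantee (Theorem 3) and two extensions. Section 5 concludes, and the appendices contain the complete proofs. We do not revisit the almost sure convergence theorem of MHK or their applications to set functions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[\mathbf x,\mathbf y]$ for a line segment, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Vector inequalities, the maximum $\mathbf x\vee\mathbf y$ and the positive part $\mathbf x^+$ are taken coordinatewise. The point $\mathbf x^*$ is an optimizer of $F$ over $\mathcal C$. Ties in linear programs are broken by any fixed measurable rule.

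## 2. Related Work

**Mean-square recursions.** Averaged gradients in feasible direction methods go back to Ruszczyński (1980). The analysis of Mokhtari et al. (2018a) and MHK expands the squared error into noise, drift and previous error, and bounds a cross term by Young's inequality with a tuned parameter. MHK solve the resulting recursion with a separate lemma on sequences and insert the solution into the descent lemma, that is, the quadratic bound implied by smoothness. The same treatment of the error appears in Locatello et al. (2019), Pethick et al. (2025) and Nandhan et al. (2026). The survey of Braun et al. (2022) refers to MHK for the detailed proof of the convex rate.

**Unrolled averages.** The shortest alternative that we know is due to Cutkosky and Mehta (2020), who study normalized stochastic gradient descent. They expand the error over the entire past, then bound the noise by orthogonality and the drift by the triangle inequality. For constant $\rho_t$, the sums are geometric. Building on their work, Kovalev (2025) obtains complexity $\tilde{\mathcal O}(1/\epsilon^3)$ for star-convex objectives, with constant parameters tuned to the accuracy $\epsilon$. For decreasing $\rho_t$, unrolling leads to weighted sums of products $\prod_j(1-\rho_j)$, which need estimates of their own (Chayti and Jaggi, 2026; Li and Tan, 2026). We use the same two tools as Cutkosky and Mehta, but within a single iteration.

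| Approach | Gradient error | Decreasing $\rho_t$ | Change in $F$ |
|---|---|---|---|
| Mean-square recursion | three terms, Young's inequality | lemma on sequences | descent lemma |
| Unrolling | initial term and two sums | estimates for sums of products | descent lemma |
| This paper | two orthogonal terms, triangle inequality | part of the same induction | first order only |

*Table 1: Ingredients of the analyses of gradient averaging.*

**Ideas used here.** Applying convexity at the new iterate is the device behind the anytime online-to-batch conversion of Cutkosky (2019); see also Nesterov and Shikhman (2015). Judging an estimate against the next gradient is familiar from optimistic online learning (Rakhlin and Sridharan, 2013). The submodular inequality (9) is the standard one for continuous greedy (Vondrák, 2008; Calinescu et al., 2011; Bian et al., 2017b). Its non-monotone counterpart (11) comes from Feldman et al. (2011), Chekuri et al. (2015) and Bian et al. (2017a). We reprove what we need from these works. Our contribution is the use of (2) as the only error quantity, together with the induction that bounds it.

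## 3. Stochastic Convex Minimization

The first problem is to minimize a convex function $F$ over $\mathcal C$. The individual functions $\tilde F(\cdot,\mathbf z)$ are not required to be convex or to have Lipschitz gradients.

### 3.1 Stochastic Frank-Wolfe Method

The two stepsizes of MHK are multiples of powers of $u_t:=(t+8)^{-1/3}$:

$$\rho_t=\frac4{(t+8)^{2/3}}=4u_t^2,\qquad \gamma_t=\frac2{t+8}=2u_t^3.$$

Both lie in $(0,1]$, and we use them throughout. The convex function $s\mapsto s^{-1/3}$ lies above its tangent at $t+8$, so

$$u_{t+1}\ \ge\ u_t-\tfrac13u_t^4\ \ge\ u_t-u_t^3.\tag{3}$$

> **Algorithm 1 (SFW).** Fix $\mathbf x_0\in\mathcal C$. For $t=1,2,\dots$:
> 1. Choose $\mathbf v_{t-1}\in\arg\min_{\mathbf v\in\mathcal C}\langle\mathbf d_{t-1},\mathbf v\rangle$.
> 2. Set $\mathbf x_t=(1-\gamma_t)\mathbf x_{t-1}+\gamma_t\mathbf v_{t-1}$.
> 3. Draw $\mathbf z_t$ and form $\mathbf d_t$ by (1).

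### 3.2 Convergence Analysis

The first two assumptions concern a convex set $\mathcal X$ that contains the iterates. For SFW, this set is $\mathcal C$.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2.** At every $\mathbf x\in\mathcal X$, the vector $\nabla\tilde F(\mathbf x,\mathbf z)$ has mean $\nabla F(\mathbf x)$, and $\mathbb E\|\nabla\tilde F(\mathbf x,\mathbf z)-\nabla F(\mathbf x)\|^2\le\sigma^2$.

**Assumption 3.** The set $\mathcal X=\mathcal C$ has diameter at most $D$.

All our bounds use the constant

$$M:=\max\{3\|\nabla F(\mathbf x_0)\|,\ 4\sigma,\ 2LD\}.\tag{4}$$

The corresponding constant of MHK is $K:=\max\{2\|\nabla F(\mathbf x_0)\|,\ (16\sigma^2+2L^2D^2)^{1/2}\}$. A comparison of the entries gives $M\le\frac32K$.

Our only lemma places no condition on the directions of the steps, so it applies to every algorithm in this paper.

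**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $\mathbf x_0\in\mathcal X$ be fixed. For $1\le t\le N$, let $\mathbf x_t\in\mathcal X$ be determined by $\mathbf z_1,\dots,\mathbf z_{t-1}$, with $\|\mathbf x_t-\mathbf x_{t-1}\|\le\gamma_tD$. Then the errors (2) of the average (1) satisfy*

$$\mathbb E[\varepsilon_t]\le\|\varepsilon_t\|_{L^2}\le Mu_t,\qquad 1\le t\le N.$$

*Proof.* Given in Appendix A. ∎

The mechanism is a balance of three amounts. Averaging lowers the bound $Mu_t$ by $2Mu_t^3$, and the next move raises it by at most $Mu_t^3$. By (3), the remaining $Mu_t^3$ pays for the decrease from $Mu_t$ to $Mu_{t+1}$. Convexity then transfers this rate to the objective.

**Theorem 2.** *Let $F$ be convex and let Assumptions 1–3 hold. For every $t\ge0$, the iterates of SFW satisfy*

$$\mathbb E[F(\mathbf x_t)]-F(\mathbf x^*)\le\frac{6DM}{5\,(t+9)^{1/3}}.$$

*Proof.* Given in Appendix B. ∎

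In Theorem 3 of MHK, the coefficient of $(t+9)^{-1/3}$ is

$$\max\Big\{9^{1/3}\big(F(\mathbf x_0)-F(\mathbf x^*)\big),\ \tfrac12LD^2+2DK\Big\}.$$

Ours is at most $\frac95DK$, so Theorem 2 implies their statement.

## 4. Stochastic Continuous Submodular Maximization

We now maximize $F$ over $\mathcal C$ and write $\mathrm{OPT}=F(\mathbf x^*)$. The structural hypotheses again concern $F$ alone.

### 4.1 Preliminaries

A differentiable function on a box is *DR-submodular* if $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. Such a function is concave along each direction $\mathbf p\ge\mathbf 0$, because $\langle\nabla F(\mathbf x+s\mathbf p),\mathbf p\rangle$ is nonincreasing in $s$. The function is *monotone* if it is nondecreasing in each coordinate, or equivalently if $\nabla F\ge\mathbf 0$.

Continuous greedy starts at the origin. As in MHK, $D$ therefore now bounds the distance from the origin, and the following condition replaces Assumption 3.

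**Assumption 4.** The set $\mathcal X$ is a box $\{\mathbf x:\mathbf 0\le\mathbf x\le\mathbf b\}$ containing $\mathcal C$, the function $F$ is nonnegative on $\mathcal X$, and $\|\mathbf x\|\le D$ for all $\mathbf x\in\mathcal C$.

### 4.2 Stochastic Continuous Greedy

> **Algorithm 2 (SCG).** Set $\mathbf x_0=\mathbf 0$. For $t=1,\dots,T$:
> 1. Choose $\mathbf v_{t-1}\in\arg\max_{\mathbf v\in\mathcal C}\langle\mathbf d_{t-1},\mathbf v\rangle$.
> 2. Set $\mathbf x_t=\mathbf x_{t-1}+\mathbf v_{t-1}/T$.
> 3. Draw $\mathbf z_t$ and form $\mathbf d_t$ by (1).

Each $\mathbf x_t$ is $t/T$ times a point of $\mathcal C$. Hence all iterates lie in $\mathcal X$, and $\mathbf x_T\in\mathcal C$. This does not require $\mathcal C$ to contain the origin or to be down-closed.

**Theorem 3.** *Let $F$ be monotone and DR-submodular, and let Assumptions 1, 2 and 4 hold. For every $T\ge1$, the output of SCG satisfies*

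$$\mathbb E[F(\mathbf x_T)]\ge(1-1/e)\,\mathrm{OPT}-\frac{3DM}{T^{1/3}}.$$

*Proof.* Given in Appendix C. ∎

The additive loss in Theorem 6 of MHK is $15DK/T^{1/3}+LD^2/(2T)$. Ours is at most $4.5DK/T^{1/3}$, so Theorem 3 implies their statement. In particular, $\mathcal O(1/\epsilon^3)$ samples give expected value at least $(1-1/e)\mathrm{OPT}-\epsilon$.

**Remark (indexing).** We follow the proofs of MHK, in which the first move uses $\mathbf d_0$. Their pseudocode can also be read as setting $\mathbf x_1=\mathbf x_0$ and sampling before the first move. For SFW, this is the permitted choice $\mathbf v_0=\mathbf x_0$. For SCG, the $T$ moves then have indices $2,\dots,T+1$, and Appendix C applies to those indices and gives the same bound for the output.

### 4.3 Weak Submodularity

For $\kappa\in(0,1]$, a monotone function is *$\kappa$-weakly DR-submodular* if $\nabla F(\mathbf x)\ge\kappa\nabla F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. This relaxation changes only one inequality in the proof of Theorem 3.

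**Theorem 4.** *Let $F$ be monotone and $\kappa$-weakly DR-submodular, and let Assumptions 1, 2 and 4 hold. For every $T\ge1$, the output of SCG satisfies*

$$\mathbb E[F(\mathbf x_T)]\ge(1-e^{-\kappa})\,\mathrm{OPT}-\frac{3DM}{T^{1/3}}.$$

*Proof.* Given in Appendix D. ∎

### 4.4 Non-monotone Objectives

Suppose that $\mathcal C$ is down-closed, meaning that $\mathbf 0\le\mathbf y\le\mathbf x\in\mathcal C$ implies $\mathbf y\in\mathcal C$. The non-monotone method of MHK, called NMSCG, is Algorithm 2 with the additional constraint $\mathbf v\le\mathbf b-\mathbf x_{t-1}$ in Step 1.

**Theorem 5.** *Let $F$ be DR-submodular, let $\mathcal C$ be down-closed, and let Assumptions 1, 2 and 4 hold. For every $T\ge1$, the output of NMSCG satisfies*

$$\mathbb E[F(\mathbf x_T)]\ge\frac1e\,\mathrm{OPT}-\frac{3DM}{T^{1/3}}.$$

*Proof.* Given in Appendix E. ∎

Since $M\le\frac32K$, Theorems 4 and 5 imply Theorems 7 and 8 of MHK.

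## 5. Conclusion

The convex and continuous submodular rates of MHK rest on one fact: the averaged gradient is accurate along the whole step that it selects. An induction using orthogonality and the triangle inequality proves this fact. After that, the objective is controlled by first-order inequalities, and the original guarantees follow with smaller constants.

## Appendix A. Proof of Lemma 1

The first inequality is Cauchy–Schwarz. We prove the second by induction. Since $\mathbf d_0=\mathbf 0$ and $\gamma_1=2/9$,

$$\varepsilon_1\le\|\nabla F(\mathbf x_0)\|+\tfrac29LD\le\tfrac49M\le 9^{-1/3}M=Mu_1.$$

Suppose that the bound holds at some $t<N$, and write $u=u_t$ and $\rho=\rho_t=4u^2$. By (1),

$$\mathbf d_t-\nabla F(\mathbf x_t)=(1-\rho)\big[\mathbf d_{t-1}-\nabla F(\mathbf x_t)\big]+\rho\big[\nabla\tilde F(\mathbf x_t,\mathbf z_t)-\nabla F(\mathbf x_t)\big].$$

The first bracket has norm at most $\varepsilon_t$ and is determined by $\mathbf z_1,\dots,\mathbf z_{t-1}$. Given these samples, the second bracket has mean zero. The two are therefore orthogonal in $L^2$. Moreover, $4\sigma\le M$ gives $\rho\sigma^2\le(Mu)^2/4$. Hence

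$$\mathbb E\|\mathbf d_t-\nabla F(\mathbf x_t)\|^2\le\Big((1-\rho)^2+\frac\rho4\Big)(Mu)^2\le\Big(1-\frac\rho2\Big)^2(Mu)^2,\tag{5}$$

where the last coefficient exceeds the preceding one by $\frac34\rho(1-\rho)\ge0$.

On $[\mathbf x_t,\mathbf x_{t+1}]$, the gradient stays within $\gamma_{t+1}LD\le Mu^3$ of $\nabla F(\mathbf x_t)$. The triangle inequality, (5) and (3) now give

$$\|\varepsilon_{t+1}\|_{L^2}\le(1-2u^2)Mu+Mu^3=M(u-u^3)\le Mu_{t+1}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Each step of SFW has length at most $\gamma_tD$, so Lemma 1 applies. Let $\mathbf y=(1-\gamma_t)\mathbf x_{t-1}+\gamma_t\mathbf x^*$, so that $\mathbf x_t-\mathbf y=\gamma_t(\mathbf v_{t-1}-\mathbf x^*)$. Convexity at $\mathbf x_t$ and the inequality $\langle\mathbf d_{t-1},\mathbf v_{t-1}-\mathbf x^*\rangle\le0$ give

$$F(\mathbf x_t)-F(\mathbf y)\le\gamma_t\langle\nabla F(\mathbf x_t)-\mathbf d_{t-1},\ \mathbf v_{t-1}-\mathbf x^*\rangle\le\gamma_tD\varepsilon_t.$$

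Convexity also gives $F(\mathbf y)\le(1-\gamma_t)F(\mathbf x_{t-1})+\gamma_tF(\mathbf x^*)$. Thus $h_t:=\mathbb E[F(\mathbf x_t)]-F(\mathbf x^*)$ satisfies

$$h_t\le(1-2u_t^3)\,h_{t-1}+2DMu_t^4.\tag{6}$$

Put $B=\frac65DM$. By convexity, $h_0\le D\|\nabla F(\mathbf x_0)\|\le DM/3\le Bu_1$. If $h_{t-1}\le Bu_t$, then (6) and (3) yield

$$h_t\le B\big(u_t-2u_t^4+\tfrac53u_t^4\big)=B\big(u_t-\tfrac13u_t^4\big)\le Bu_{t+1}.$$

By induction, $h_t\le B(t+9)^{-1/3}$ for all $t\ge0$. ∎

## Appendix C. Proof of Theorem 3

For $T\le8$, every feasible point meets the bound. Indeed, $\|\nabla F\|\le\|\nabla F(\mathbf 0)\|+LD\le M$ on $\mathcal C$, and two nonnegative vectors of norm at most $D$ are within $\sqrt2D$ of each other. Hence $\mathrm{OPT}-F(\mathbf x_T)\le\sqrt2DM\le3DM/T^{1/3}$.

Let $T>8$. The steps have length at most $D/T$, and $1/T\le\gamma_t$ for all $t\le T+1$. Lemma 1 therefore bounds the accumulated error $R:=\frac{2D}T\sum_{t=1}^T\varepsilon_t$:

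$$\mathbb E[R]\le\frac{2DM}T\int_0^Ts^{-1/3}\,ds=\frac{3DM}{T^{1/3}}.\tag{7}$$

Let $\mathbf w$ be feasible for the linear program that defines $\mathbf v_{t-1}$. By the mean value theorem, there is $\mathbf y\in[\mathbf x_{t-1},\mathbf x_t]$ with

$$\begin{aligned}
T\big(F(\mathbf x_t)-F(\mathbf x_{t-1})\big)=\langle\nabla F(\mathbf y),\mathbf v_{t-1}\rangle
&\ge\langle\mathbf d_{t-1},\mathbf v_{t-1}\rangle-D\varepsilon_t\\
&\ge\langle\mathbf d_{t-1},\mathbf w\rangle-D\varepsilon_t\\
&\ge\langle\nabla F(\mathbf x_{t-1}),\mathbf w\rangle-2D\varepsilon_t.
\end{aligned}\tag{8}$$

For any $\mathbf x\in\mathcal X$, monotonicity, concavity along $(\mathbf x^*-\mathbf x)^+$ and $\nabla F\ge\mathbf 0$ give, in that order,

$$\mathrm{OPT}-F(\mathbf x)\le F(\mathbf x\vee\mathbf x^*)-F(\mathbf x)\le\langle\nabla F(\mathbf x),(\mathbf x^*-\mathbf x)^+\rangle\le\langle\nabla F(\mathbf x),\mathbf x^*\rangle.\tag{9}$$

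Taking $\mathbf w=\mathbf x^*$ in (8), we obtain

$$\mathrm{OPT}-F(\mathbf x_t)\le\Big(1-\frac1T\Big)\big(\mathrm{OPT}-F(\mathbf x_{t-1})\big)+\frac{2D\varepsilon_t}T.\tag{10}$$

Since $F(\mathbf 0)\ge0$ and $(1-1/T)^T\le1/e$, iterating gives $\mathrm{OPT}-F(\mathbf x_T)\le\mathrm{OPT}/e+R$. The theorem follows from (7). ∎

## Appendix D. Proof of Theorem 4

The case $T\le8$ and the inequalities (7) and (8) use neither monotonicity nor submodularity, so they remain valid. Let $\mathbf p=(\mathbf x^*-\mathbf x)^+$. By monotonicity and the mean value theorem, there is $\mathbf y\in[\mathbf x,\mathbf x+\mathbf p]$ with

$$\kappa\big(\mathrm{OPT}-F(\mathbf x)\big)\le\kappa\langle\nabla F(\mathbf y),\mathbf p\rangle\le\langle\nabla F(\mathbf x),\mathbf p\rangle\le\langle\nabla F(\mathbf x),\mathbf x^*\rangle.$$

With this in place of (9), the factor in (10) becomes $1-\kappa/T$. Hence $\mathrm{OPT}-F(\mathbf x_T)\le e^{-\kappa}\mathrm{OPT}+R$, and (7) completes the proof. ∎

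## Appendix E. Proof of Theorem 5

As before, we may assume $T>8$ and use (7) and (8). Put $q=1-1/T$. The additional constraint gives $\mathbf b-\mathbf x_t\ge q(\mathbf b-\mathbf x_{t-1})$, so $\mathbf x_t\le(1-q^t)\mathbf b$. We claim that

$$F(\mathbf x_t\vee\mathbf x^*)\ge q^t\,\mathrm{OPT}.\tag{11}$$

For $t=0$, this is an equality. For $t\ge1$, let $\lambda=1-q^t$ and $\mathbf y=\mathbf x^*+(\mathbf x_t-\mathbf x^*)^+/\lambda$. Then

$$\mathbf x^*\le\mathbf y\le\mathbf x^*\vee(\mathbf x_t/\lambda)\le\mathbf b,\qquad \mathbf x_t\vee\mathbf x^*=(1-\lambda)\mathbf x^*+\lambda\mathbf y.$$

Concavity on $[\mathbf x^*,\mathbf y]$ and $F(\mathbf y)\ge0$ prove (11).

The vector $\mathbf w=(\mathbf x^*-\mathbf x_{t-1})^+$ belongs to the down-closed set $\mathcal C$ and is at most $\mathbf b-\mathbf x_{t-1}$, so it may be used in (8). Concavity along $\mathbf w$ and (11) give $\langle\nabla F(\mathbf x_{t-1}),\mathbf w\rangle\ge q^{t-1}\mathrm{OPT}-F(\mathbf x_{t-1})$. Therefore

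$$F(\mathbf x_t)\ge qF(\mathbf x_{t-1})+\frac{q^{t-1}}T\mathrm{OPT}-\frac{2D\varepsilon_t}T.$$

Iterating from $F(\mathbf 0)\ge0$ yields $F(\mathbf x_T)\ge q^{T-1}\mathrm{OPT}-R$. Since $q^{T-1}\ge1/e$, the theorem follows from (7). ∎

## References

A. Bian, K. Y. Levy, A. Krause, and J. M. Buhmann. Continuous DR-submodular maximization: Structure and algorithms. *NeurIPS*, 2017a. arXiv:1711.02515.

A. Bian, B. Mirzasoleiman, J. M. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017b.

G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, and S. Pokutta. Conditional gradient methods. arXiv:2211.14103, 2022.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

E. M. Chayti and M. Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.

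C. Chekuri, T. S. Jayram, and J. Vondrák. On multiplicative weight updates for concave and submodular function maximization. *ITCS*, 2015.

A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020. arXiv:2002.03305.

M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.

D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton-Schulz iterations. arXiv:2610.34158, 2026.

F. Locatello, A. Yurtsever, O. Fercoq, and V. Cevher. Stochastic Frank-Wolfe for composite convex minimization. *NeurIPS*, 2019. arXiv:1901.10348.

A. Mokhtari, H. Hassani, and A. Karbasi. Conditional gradient method for stochastic submodular maximization: Closing the gap. *AISTATS*, 2018a. arXiv:1711.01660.

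A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. arXiv:1804.09554, 2018b. Journal version: *Journal of Machine Learning Research*, 21:1–49, 2020.

N. Nandhan, A. Khademi, and A. Silveti-Falls. Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.

Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165:917–940, 2015.

T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

A. Ruszczyński. Feasible direction methods for stochastic programming problems. *Mathematical Programming*, 19(1):220–229, 1980.

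J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. *STOC*, 2008.
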